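\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,booktabs,float}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\declaretheorem[name=Theorem,numberwithin=section]{thm}
\declaretheorem[name=Lemma,numberwithin=section]{lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{A Tuning-Free Algorithm for High-Accuracy Semidefinite Programming with $\widetilde O(n+m)$ Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many matrix-vector products are needed to solve a semidefinite program (SDP) to inverse-polynomial accuracy, when it has an $n\times n$ variable and $m\le n^2/4$ constraints. We give a randomized algorithm whose only parameter is the accuracy $\epsilon$. For any $m$, and on every SDP that has a KKT point, it returns an $\epsilon$-KKT point after an expected $\widetilde O((n+m)\log(R/\epsilon))$ products, where $R$ bounds the data and the solution. Reading the data takes on the order of $n\min\{m,n\}$ products. We also show that $\Omega(n+m)$ products are necessary when $m\le n^2/4$ and $\epsilon$ is a small inverse polynomial. The upper bound comes from a single potential that pays both for the progress of the iterate and for the adaptation of a matrix stepsize. The results assume exact real arithmetic, and the work done between products is polynomial.
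\end{abstract}

\section{Introduction}
\label{sec:intro}
A semidefinite program (SDP) with an $n\times n$ variable and $m$ constraints is described by about $mn^2$ numbers. In large applications these numbers are often never written down. One has instead routines that multiply a vector by a combination of the data matrices, and that evaluate the constraints at a rank-one matrix \cite{yurtsever}. We call one use of either routine a \emph{product}. Recovering the data by brute force takes on the order of $n\min\{m,n\}$ products.

Existing algorithms offer either cheap iterations or high accuracy. First-order methods combined with the Lanczos algorithm use only products, but their general bounds are polynomial in $1/\epsilon$ \cite{carmon,yurtsever}. For Primal-Dual Hybrid Gradient (PDHG), local linear convergence is known under conditions such as strict complementarity, with an instance-dependent rate \cite{jiang}. Interior-point methods depend on $\log(1/\epsilon)$ and have recently become faster \cite{jklps,songzhang,n35}. They are analyzed for explicit data, and forming a single slack matrix already takes $n$ products. Cutting plane methods need only $\widetilde O(m)$ iterations \cite{lsw,jlsw}. However, each iteration solves an eigenvalue problem to high accuracy, and one such problem can require $\Omega(n)$ products \cite{bhsw}. The resulting bound $\widetilde O(mn)$ is no better than reading the data.

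Wang, Lan and Ye \cite{wly} describe what one would like to have instead. Their variant of PDHG adapts its own stepsizes, and in their experiments each iteration keeps only $\log n$ eigenvectors, computed from products. Related approximate projections are studied in \cite{souto,rontsis,prakhya}. The analysis in \cite{wly} is asymptotic and concerns exact projections. This raises a basic question. Can a method that has nothing to tune, and handles about $\log n$ vectors per iteration, solve a general SDP to high accuracy long before it could have read the data?

We show that it can, with about $(n+m)\log(1/\epsilon)$ iterations. We first give a generic probe (Algorithm~\ref{alg:probe}) that tests a symmetric matrix with logarithmically many products. It either finds a direction of negative curvature or raises a potential by a constant (Theorem~\ref{thm:probe}). We then use the probe in place of the eigenvalue computation of a cutting plane method (Algorithm~\ref{alg:main}). The first outcome can occur $O(m\log(1/\epsilon))$ times and the second $O(n\log(1/\epsilon))$ times, so the two dimensions add where they used to multiply (Theorem~\ref{thm:main}). This gives a tuning-free method for every SDP with a KKT point (Algorithm~\ref{alg:free}, Theorem~\ref{thm:free}). No strict feasibility, strict complementarity or low rank is assumed. Finally, we prove that $\Omega(n+m)$ products are necessary when $m\le n^2/4$ and $\epsilon$ is a small inverse polynomial (Theorem~\ref{thm:lower}). The method is not a variant of PDHG: it stores a dense matrix stepsize and does polynomial work between products.

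Several ingredients are classical. The outer loop is a level method \cite{lnn} with approximate centers of gravity \cite{grunbaum,bv}. Moving an interior point toward the query point is known as in-out separation \cite{inout}, and logarithmic potentials of the kind we use go back to Karmarkar \cite{karmarkar}. A primal matrix is represented by a random vector in \cite{carmon}. Charging preconditioner updates to a potential is done in \cite{dunagan} for linear systems and in \cite{vladu} for barrier Hessians. The lower bound uses the Wishart argument of \cite{bhsw} and is close to the bounds of \cite{swyz,dem}. To our knowledge, the probe and the resulting upper bound are new.

\section{Algorithms and Convergence}
\label{sec:alg}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms and $\norm{\cdot}_F$ for the Frobenius norm. Logarithms are natural, and $\widetilde O$ hides logarithmic factors. Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ with $m\ge1$, let
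\[
\cA(X)=(\langle A_i,X\rangle)_{i=1}^m,\qquad \cA^T(y)=\sum_{i=1}^m y_iA_i,\qquad S(y)=C+\cA^T(y).
\]
A \emph{product} is one evaluation of
\begin{equation}
\label{eq:products}
(a,y,v)\mapsto \big(aC+\cA^T(y)\big)v\qquad\text{or}\qquad u\mapsto\cA(uu^T).
\end{equation}
Algorithms have no other access to $C$ and $\cA$. They use exact real arithmetic, including square roots, and may draw Gaussian variables.

For a given $b\in\R^m$, the SDP in standard form is
\begin{equation}
\label{eq:sdp}
\min_X\ \langle C,X\rangle\quad\text{s.t.}\quad \cA(X)=b,\quad X\succeq0 .
\end{equation}
A pair $(X,y)$ is an \emph{$\epsilon$-KKT point} if
\[
X\succeq0,\qquad \norm{\cA(X)-b}_1\le\epsilon,\qquad S(y)\succeq-\epsilon I,\qquad |\langle C,X\rangle+b^Ty|\le\epsilon ,
\]
and a \emph{KKT point} if this holds with $\epsilon=0$.

We will reduce \eqref{eq:sdp} to a normalized problem. Let $Q=[-1,1]^m$ and
\[
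f(X)=\max_{y\in Q}\langle S(y),X\rangle=\langle C,X\rangle+\norm{\cA(X)}_1 .
\]
An instance is \emph{normalized} if $\norm{S(y)}\le1$ for all $y\in Q$. An \emph{$\epsilon$-solution} of it is a pair $(X,y)$ with
\begin{equation}
\label{eq:normalized}
X\succeq0,\qquad \tr X=1,\qquad y\in Q,\qquad f(X)-\lambda_{\min}(S(y))\le\epsilon .
\end{equation}

A \emph{centerpoint} of a convex body $K\subset\R^m$ is a point $z\in K$ such that every closed halfspace containing $z$ contains at least a quarter of the volume of $K$. The center of gravity is one, since Gr\"unbaum's inequality gives the fraction $1/e$ \cite{grunbaum}. Suppose that $K\subseteq Q$ is a polytope given by its inequalities and contains a known ball of radius $r$. Then averaging random points of $K$ gives a centerpoint with probability at least $1-p$, in time polynomial in $m$, the number of inequalities, $\log(1/r)$ and $1/p$ \cite{dfk,bv}. This computation uses no products.

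\subsection{A Tuning-Free Matrix-Free Algorithm for SDP}
We maintain a positive definite slack matrix $P$, available only through products, and an explicit matrix stepsize $W\succ0$ that approximates $P^{-1}$. Let $\rho(P,W)$ be the spectral radius of $WP-I$, and define
\begin{equation}
\label{eq:phi}
\Phi(P,W)=-\log\det W+\tfrac13\big(n-\tr(2I-WP)^3\big).
\end{equation}
When $\rho(P,W)\le1/4$, this equals $\log\det P$ minus a penalty for the error in $W$; see \eqref{eq:phi2}. Correcting $W$ therefore raises $\Phi$.

The cubic is chosen so that the gradient of $\Phi$ in $P$ is the covariance of
\[
u=(2I-WP)g,\qquad g\sim\mathcal N(0,W),
\]
a vector that costs one product. For a symmetric matrix $M$, the mean of $u^TMu$ is thus the derivative of $\Phi$ in the direction $M$. If $u^TMu$ is negative with fair probability, sampling shows that $M\not\succeq0$. If it is not, its mean must be comparable to its standard deviation or larger, and then a step along $M$ raises $\Phi$ by a constant. Algorithm~\ref{alg:probe} carries this out. It never needs to decide whether $M\succeq0$.

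\begin{algorithm}[H]
\caption{Generic Probe}
\label{alg:probe}
\begin{algorithmic}
\STATE \textbf{Input:} $P,W,M$ and an integer $k$. Write $B=WP-I$.
\STATE Draw independent $g_0,g_1,\dots,g_k\sim\mathcal N(0,W)$
\STATE Among $s\in\operatorname{span}\{B^kg_0,B^{k+1}g_0\}$ with $s^TPs=1$, maximize $|\theta|$, where $\theta=s^TPBs$
\STATE (if the span is $\{0\}$, set $\theta=0$)
\IF{$|\theta|>1/16$}
\STATE \textbf{return} the \emph{rescaling} $W'=(I-ss^TP)\,W\,(I-Pss^T)+ss^T$
\ENDIF
\STATE $u_i\leftarrow g_i-Bg_i$ and $\xi_i\leftarrow u_i^TMu_i$ for $i=1,\dots,k$;\quad $\bar\xi\leftarrow\frac1k\sum_{i=1}^k\xi_i$
\IF{$\xi_i<0$ for some $i$}
\STATE \textbf{return} the \emph{cut} $u=u_i/\norm{u_i}$
\ENDIF
\STATE \textbf{return} the \emph{step} $\bar w=1/(1000\,\bar\xi)\in(0,\infty]$
\end{algorithmic}
\end{algorithm}

The rescaling is the BFGS update. Sampling needs no factorization: if $W=GG^T$, then $W'=G'G'^T$ with $G'=[\,(I-ss^TP)G,\ s\,]$.

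\begin{restatable}{thm}{ThProbe}
\label{thm:probe}
Let $P,W\succ0$ satisfy $\rho(P,W)\le1/4$, let $M$ be symmetric, and let $k=\lceil3000\log(2n/p)\rceil$ with $p\in(0,1/2)$. Algorithm~\ref{alg:probe} multiplies $O(k)$ vectors by $P$ or $M$. With probability at least $1-2p$, its output has the corresponding property below.
\begin{enumerate}
\item A rescaling satisfies $W'\succ0$, $\rho(P,W')\le1/4$ and $\Phi(P,W')\ge\Phi(P,W)+1/3000$.
\item A cut satisfies $u^TMu<0$.
\item For a step, every finite $w\in(0,\bar w]$ gives $P'=P+wM\succ0$, $\rho(P',W)\le1/4$ and $\Phi(P',W)\ge\Phi(P,W)$. If $w=\bar w$, then $\Phi(P',W)\ge\Phi(P,W)+1/3000$.
\end{enumerate}
\end{restatable}

Algorithm~\ref{alg:main} applies the probe to a normalized instance. On the primal side it keeps a set $\cU$ of unit vectors. For each $u\in\cU$ it stores $u^TCu$ and $\cA(uu^T)$, so that the concave function
\[
F(y)=\min_{u\in\cU}u^TS(y)u
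\]
is known explicitly. Maximizing $F$ over $Q$ is a linear program, whose dual minimizes $f$ over $\operatorname{conv}\{uu^T:u\in\cU\}$. On the dual side the algorithm keeps a weighted average $\bar y$ of its query points and a lower bound $t$ on $\lambda_{\min}(S(\bar y))$. Each stage aims at a level $\tau$ halfway between $t$ and the current upper bound.

\begin{algorithm}[H]
\caption{Matrix-Free Primal-Dual Method for Normalized SDP}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\epsilon,\delta\in(0,1/2]$
\STATE $L\leftarrow\lceil\log_{4/3}(5/\epsilon)\rceil$,\quad $T\leftarrow3000(n+m)L$,\quad $p\leftarrow\delta/(3T)$,\quad $k\leftarrow\lceil3000\log(2n/p)\rceil$
\STATE $\sigma\leftarrow1$,\quad $\bar y\leftarrow0$,\quad $t\leftarrow-4$,\quad $W\leftarrow I/4$,\quad $\cU\leftarrow\{e_1\}$,\quad $X\leftarrow e_1e_1^T$
\FOR{stage $\ell=0,\dots,L-1$}
\STATE $\Delta\leftarrow5(3/4)^\ell$,\quad $\tau\leftarrow t+\Delta/2$,\quad $\sigma_{\max}\leftarrow2\sigma$
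\WHILE{$\sigma<\sigma_{\max}$}
\STATE Find $y^\circ\in Q$ and $X^\circ\in\operatorname{conv}\{uu^T:u\in\cU\}$ with $f(X^\circ)-F(y^\circ)\le\Delta/8$
\STATE \textbf{if} $f(X^\circ)\le\tau+\Delta/4$ \textbf{then} set $X\leftarrow X^\circ$ and end the stage
\STATE $z\leftarrow$ a centerpoint of $K=\{y\in Q:F(y)\ge\tau\}$, with failure probability at most $p$
\STATE Run Algorithm~\ref{alg:probe} with $P=\sigma(S(\bar y)-tI)$ and $M=S(z)-\tau I$
\STATE \quad on a rescaling: $W\leftarrow W'$
\STATE \quad on a cut: $\cU\leftarrow\cU\cup\{u\}$
\STATE \quad on a step: $w\leftarrow\min\{\bar w,\sigma_{\max}-\sigma\}$,\quad $(\bar y,t)\leftarrow\dfrac{\sigma(\bar y,t)+w(z,\tau)}{\sigma+w}$,\quad $\sigma\leftarrow\sigma+w$
\ENDWHILE
\ENDFOR
\STATE \textbf{return} $(X,\bar y)$
\end{algorithmic}
\end{algorithm}

The run is abandoned if it reaches $T$ probes, meets an undefined operation, or exceeds the time bound that a subroutine obeys on valid input.

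\begin{restatable}{thm}{ThMain}
\label{thm:main}
On a normalized instance, Algorithm~\ref{alg:main} returns an $\epsilon$-solution with probability at least $1-\delta$. It makes $O((n+m)\log(1/\epsilon))$ probes and uses
\[
O\Big((n+m)\log\frac1\epsilon\cdot\log\frac{(n+m)\log(1/\epsilon)}{\delta}\Big)
\]
products. Its other work is polynomial in $n$, $m$, $\log(1/\epsilon)$ and $1/\delta$.
\end{restatable}

Normalizing \eqref{eq:sdp} requires bounds on the data and on a solution. These enter only through a logarithm, so they can be guessed by repeated squaring at a constant-factor cost. This leaves nothing for the user to choose except the accuracy.

\begin{algorithm}[H]
\caption{Tuning-Free Matrix-Free Method for SDP}
\label{alg:free}
\begin{algorithmic}
\STATE \textbf{Input:} $\epsilon\in(0,1/2]$
\FOR{$r=2/\epsilon,\ (2/\epsilon)^2,\ (2/\epsilon)^4,\dots$}
\STATE Run Algorithm~\ref{alg:main} with accuracy $\epsilon/r^4$ and $\delta=1/8$ on the instance of order $n+1$
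\[
\widetilde S(\tilde y)=r^{-3}\left[\begin{pmatrix}rS(r\tilde y)&0\\0&0\end{pmatrix}-r\,b^T\tilde y\,I\right]
\]
\STATE If it returns $(\widetilde X,\tilde y)$, let $X$ be $r$ times the leading $n\times n$ block of $\widetilde X$, and let $y=r\tilde y$
\STATE \textbf{if} $(X,y)$ is an $\epsilon$-KKT point \textbf{then return} $(X,y)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{restatable}{thm}{ThFree}
\label{thm:free}
Suppose that \eqref{eq:sdp} has a KKT point $(X^*,y^*)$. Put
\[
R=\max\Big\{1+\tr X^*,\ 1+\norm{y^*}_\infty,\ \norm C+\sum_{i}\norm{A_i}+\norm b_1\Big\},\qquad \Gamma=\log\frac{2R}{\epsilon}.
\]
Algorithm~\ref{alg:free} stops with probability one and returns an $\epsilon$-KKT point. Its expected number of products is $O\big((n+m)\,\Gamma\log((n+m)\Gamma)\big)$, and its expected other work is polynomial in $n$, $m$ and $\Gamma$.
\end{restatable}

All proofs are in the Appendix.

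\section{Optimality and Comparison}
\label{sec:opt}
\subsection{A lower bound}
An SDP can encode an eigenvalue problem of order $n$, and also a linear system of order $m$. Each accounts for one term of the upper bound.

\begin{restatable}{thm}{ThLower}
\label{thm:lower}
Let $1\le m\le n^2/4$, $d=\max\{n,m\}$ and $\epsilon\le10^{-5}d^{-5}$. Suppose that a randomized algorithm uses at most $q$ products and returns an $\epsilon$-solution of each normalized instance with probability at least $2/3$. Then $q>d/10-1$. The same holds for $\epsilon$-KKT points of the instances of \eqref{eq:sdp} that have a KKT point with $R\le3$.
\end{restatable}

\subsection{Discussion}
Table~\ref{tab:compare} collects the bounds. For $m=n$ and inverse-polynomial accuracy, the count falls from $\widetilde O(n^2)$ for cutting planes with Lanczos to $\widetilde O(n)$. A cutting plane method that solved its eigenvalue problems from scratch could spend $n$ products on one iteration. Here that budget, up to logarithms, covers the whole run.

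\begin{table}[H]
\centering
\begin{tabular}{ll}
\toprule
Method & Products\\
\midrule
Reading the data & $O(n\min\{m,n\})$\\
First-order methods with Lanczos \cite{carmon,yurtsever} & polynomial in $1/\epsilon$\\
Cutting planes \cite{lsw,jlsw} with Lanczos & $\widetilde O(m\min\{n,\epsilon^{-1/2}\})$\\
Algorithm~\ref{alg:main} & $\widetilde O(n+m)$\\
Lower bound, for $m\le n^2/4$ and $\epsilon\le10^{-5}\max\{n,m\}^{-5}$ & $\Omega(n+m)$\\
\bottomrule
\end{tabular}
\caption{Number of products. Here $\widetilde O$ also hides powers of $\log(1/\epsilon)$.}
\label{tab:compare}
\end{table}

These are complexity results, and we report no experiments. The constants and the work between products have not been optimized. The count matters most when $\cA$ is implicit; for maximum cut, where $\cA$ is known in advance, $n$ products already reveal the instance. The method stores $\widetilde O(n^2+m^2)$ numbers for $W$ and the cuts, far more than low-rank PDHG. We do not know whether the same number of products can be achieved with less memory, or deterministically.

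\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:probe}}
\ThProbe*
\begin{proof}
The count of multiplications and the property of a cut are immediate. Define
\[
j(e)=\log(1+e)-e+e^2-e^3/3 .
\]
Then $j(0)=j'(0)=0$ and $j''(e)=2-2e-(1+e)^{-2}$. The function $j''$ is concave, has maximum $j''(0)=1$, and exceeds $2/3$ at $\pm1/4$. Hence $j$ is convex on $[-1/4,1/4]$, and $e^2/3\le j(e)\le e^2/2$ there. Since $(1-(1-e)^3)/3=e-e^2+e^3/3$, definition \eqref{eq:phi} can be written as
\begin{equation}
\label{eq:phi2}
\Phi(P,W)=\log\det P-\sum_{i=1}^nj\big(\lambda_i(WP-I)\big).
\end{equation}

\emph{Rescaling.} Let $E=P^{1/2}WP^{1/2}-I$, which is symmetric and similar to $WP-I$. The vector $x_1=P^{1/2}s$ has unit length, and $\theta=x_1^TEx_1$. With $\Pi=I-x_1x_1^T$, the update gives
\[
P^{1/2}W'P^{1/2}-I=\Pi(I+E)\Pi+x_1x_1^T-I=\Pi E\Pi .
\]
Thus $\rho(P,W')\le\norm E\le1/4$, a classical property of the update \cite{fletcher}, and $W'\succ0$. Complete $x_1$ to an orthonormal eigenbasis $x_1,\dots,x_n$ of $\Pi E\Pi$. The eigenvalues are $0$ and $x_i^TEx_i$ for $i\ge2$. By Jensen's inequality,
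\[
j(\theta)+\tr j(\Pi E\Pi)=\sum_{i=1}^nj(x_i^TEx_i)\le\sum_{i=1}^nx_i^Tj(E)x_i=\tr j(E).
\]
By \eqref{eq:phi2}, $\Phi$ increases by at least $j(\theta)\ge\theta^2/3>1/768$.

\emph{Step.} Now use the other symmetric form of $WP-I$, and put
\[
H=W^{1/2}PW^{1/2}-I,\qquad D=W^{1/2}MW^{1/2},\qquad N=(I-H)D(I-H).
\]
Write $g_i=W^{1/2}\gamma_i$ with $\gamma_i$ standard Gaussian. Then $u_i=W^{1/2}(I-H)\gamma_i$ and $\xi_i=\gamma_i^TN\gamma_i$. By Lemmas~\ref{lem:power} and \ref{lem:gauss}, outside an event of probability at most $2p$, a step is returned only if
\[
\norm H\le\tfrac18,\qquad \norm N_F\le9\tr N,\qquad \tfrac12\tr N\le\bar\xi\le\tfrac32\tr N .
\]
If $N=0$, then $M=0$ and $\bar w=\infty$, and the claim is trivial. Otherwise let $a=w\tr N$. Then $0<a\le1/500$, and $a\ge1/1500$ if $w=\bar w$. Moreover,
\[
\norm{wD}_F\le(8/7)^2\,w\norm N_F\le12a\le0.024 .
\]
Since $W^{1/2}P'W^{1/2}-I=H+wD$, we get $\rho(P',W)\le1/8+0.024<1/4$ and $P'\succ0$. Expanding the cube in \eqref{eq:phi},
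\begin{align*}
\Phi(P',W)-\Phi(P,W)&=w\tr\big((I-H)^2D\big)-w^2\tr\big((I-H)D^2\big)+\tfrac13w^3\tr D^3\\
&\ge a-\big(\tfrac98+0.008\big)(12a)^2\ \ge\ a-164a^2\ \ge\ a/2 .
\end{align*}
This is positive, and it is at least $1/3000$ if $w=\bar w$.
\end{proof}

\begin{lemma}
\label{lem:power}
Under the assumptions of Theorem~\ref{thm:probe}, $|\theta|\ge\rho(P,W)/2$ with probability at least $1-p$.
\end{lemma}
\begin{proof}
Let $E=P^{1/2}WP^{1/2}-I$, which we may assume nonzero, and let $x=P^{1/2}g_0\sim\mathcal N(0,I+E)$. Since $P^{1/2}B=EP^{1/2}$, the number $|\theta|$ is the norm of the compression of $E$ to $\operatorname{span}\{E^kx,E^{k+1}x\}$. Hence $|\theta|\ge\norm{E^{k+1}x}/\norm{E^kx}$. The ratios $\norm{E^{i+1}x}/\norm{E^ix}$ are nondecreasing in $i$, by the Cauchy--Schwarz inequality. If $v$ is a unit eigenvector for an eigenvalue of largest modulus, it follows that
\[
|\theta|\ge\Big(\frac{\norm{E^kx}}{\norm x}\Big)^{1/k}\ge\norm E\Big(\frac{|v^Tx|}{\norm x}\Big)^{1/k}.
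\]
The variance of $v^Tx$ is at least $3/4$, so $\Pr(|v^Tx|\le p/2)\le p/2$. By Markov's inequality, $\Pr(\norm x^2\ge5n/(2p))\le p/2$. Outside these two events, $|v^Tx|/\norm x\ge(p/(2n))^2\ge2^{-k}$.
\end{proof}

\begin{lemma}
\label{lem:gauss}
Let $N$ be symmetric, let $\gamma_1,\dots,\gamma_k$ be independent standard Gaussian vectors with $k\ge3000\log(2/p)$, and let $\xi_i=\gamma_i^TN\gamma_i$ have average $\bar\xi$. With probability at least $1-p$, either some $\xi_i$ is negative, or both $\norm N_F\le9\tr N$ and $|\bar\xi-\tr N|\le\frac12\tr N$.
\end{lemma}
\begin{proof}
The case $N=0$ is trivial, so let $\norm N_F=1$. Put $\zeta=\xi_1-\tr N$. It has the law of $\sum_i\lambda_i(N)(\eta_i^2-1)$ with independent standard normal $\eta_i$. Therefore $\Ex\zeta=0$, $\Ex\zeta^2=2$ and $\Ex\zeta^4=12+48\tr N^4\le60$.

Suppose that $\tr N<1/9$. H\"older's inequality gives $\Ex|\zeta|\ge(\Ex\zeta^2)^{3/2}/(\Ex\zeta^4)^{1/2}>0.36$, so the negative part $\zeta_-$ has mean greater than $0.18$. When $\xi_1\ge0$ we have $\zeta_-\le1/9$. By the Cauchy--Schwarz inequality,
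\[
0.18<\Ex\zeta_-\le\tfrac19+\sqrt{2\Pr(\xi_1<0)} .
\]
Hence $\Pr(\xi_1<0)>1/500$, and all $\xi_i$ are nonnegative with probability at most $e^{-k/500}\le p$.

Suppose that $\tr N\ge1/9$. For $|x|\le1/4$ we have $-x-\frac12\log(1-2x)\le2x^2$. Thus $\Ex e^{c\zeta}\le e^{2c^2}$ for $|c|\le1/4$. Chernoff's bound with $c=\pm1/72$ gives $\Pr(|\bar\xi-\tr N|>1/18)\le2e^{-k/2592}\le p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\ThMain*
\begin{proof}
Throughout, $P=\sigma(S(\bar y)-tI)$. Because $S$ is affine, a step replaces $P$ by $P+wM$. Initially $P=C+4I$ and $W=I/4$, so
\begin{equation}
\label{eq:inv}
P\succ0,\qquad W\succ0,\qquad \rho(P,W)\le1/4 .
\end{equation}
Call a probe \emph{good} if its point $z$ is a centerpoint and the conclusion of Theorem~\ref{thm:probe} holds. A good probe preserves \eqref{eq:inv}. Conditionally on any history of good probes, the next one is good with probability at least $1-3p$. There are at most $T$ probes, so all are good with probability at least $1-\delta$. Assume this from now on. We show that fewer than $T$ probes occur and that the output is correct.

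\emph{Correctness.} The point $\bar y$ is a convex combination of points of $Q$. Within a stage, a step leaves $\sigma(\tau-t)$ unchanged, and this number is positive. Hence $t$ never decreases and stays below the current level $\tau$.

We claim that $f(X)\le t+\Delta$ at the start of each stage. Initially $f(X)\le1=-4+5$. Let $t_0=\tau-\Delta/2$ be the value of $t$ at the start of a stage. If the stage ends with $X\leftarrow X^\circ$, then
\[
f(X)\le\tau+\Delta/4=t_0+3\Delta/4\le t+3\Delta/4 .
\]
Otherwise it ends because $\sigma$ has doubled. Then $\tau-t$ has halved, so $t=t_0+\Delta/4$, and again $f(X)\le t+3\Delta/4$. This proves the claim, and after $L$ stages $f(X)\le t+\epsilon$. Since $P\succ0$, we have $t<\lambda_{\min}(S(\bar y))$. Thus $(X,\bar y)$ satisfies \eqref{eq:normalized}.

\emph{Rescalings and steps.} By \eqref{eq:phi2}, the initial potential is at least $n(\log3-1/32)>0$. At all times $\sigma\le2^L$ and $t\ge-4$. As $L\ge6$,
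\[
\Phi(P,W)\le\log\det P\le n\log(5\cdot2^L)\le nL .
\]
Cuts and changes of stage alter neither $P$ nor $W$, so $\Phi$ never decreases. By Theorem~\ref{thm:probe}, rescalings and steps with $w=\bar w$ number at most $3000nL$ in total. A step with $w<\bar w$ ends its stage, so there are at most $L$ of those.

\emph{Cuts.} Whenever a probe is made, $f(X^\circ)>\tau+\Delta/4$, and hence $F(y^\circ)>\tau+\Delta/8$. The function $F$ is concave with values in $[-1,1]$ on $Q$. Therefore
\begin{equation}
\label{eq:cube}
y^\circ+\tfrac{\Delta}{16}(Q-y^\circ)\subseteq K .
\end{equation}
Let $K_i$ be the set $K$ at the probe that returns the $i$th cut, and compare $K_{i+1}$ with $K_i$.

If both cuts belong to the same stage, then $u^TS(z)u<\tau$ for the $i$th cut $u$ and its centerpoint $z$. So $K_{i+1}\subseteq K_i$ misses a closed halfspace containing $z$, and $\vol K_{i+1}\le\frac34\vol K_i$.

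If they belong to different stages, let $F,y^\circ,\tau,\Delta$ be the objects at the probe that returns the $i$th cut. Every later level exceeds $\tau-\Delta/2$, and later models lie below $F$. So each $y\in K_{i+1}$ has $F(y)\ge\tau-\Delta/2$, and
\[
F\big(\tfrac45y^\circ+\tfrac15y\big)\ge\tfrac45\big(\tau+\tfrac\Delta8\big)+\tfrac15\big(\tau-\tfrac\Delta2\big)=\tau .
\]
Hence $\vol K_{i+1}\le5^m\vol K_i$. This case occurs at most $L-1$ times.

If there are $J\ge1$ cuts, these bounds and \eqref{eq:cube} give
\[
\Big(\tfrac5{16}\big(\tfrac34\big)^{L-1}\Big)^m\le\frac{\vol K_J}{\vol Q}\le5^{m(L-1)}\big(\tfrac34\big)^{J-L}.
\]
Thus $(J-L)\log(4/3)\le mL\log(20/3)$, and $J\le8mL$.

\emph{Total cost.} There are at most $3000nL+L+8mL<T$ probes. Each uses $O(k)$ products, and storing a vector of $\cU$ takes two more. This gives the stated count. The linear programs have explicit data bounded by one and polynomial size, and they are solved to accuracy $\Delta/8\ge\epsilon/8$, which takes polynomial time. By \eqref{eq:cube}, each $K$ contains a known ball of radius $\epsilon/16$, so the centerpoints also take polynomial time.
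\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}
\ThFree*
\begin{proof}
A product for $\widetilde S$ costs one product for $S$. The final test costs at most $3n$ products: $2n$ to read $C$ and $S(y)$, and $n$ to evaluate $\cA(X)$ from a decomposition of $X$ into at most $n$ rank-one terms. Because of this test, any output is correct.

Consider a round with $r\ge R$. For $\tilde y\in Q$,
\[
r^3\norm{\widetilde S(\tilde y)}\le r\norm C+r^2\sum_i\norm{A_i}+r\norm b_1\le r^3 ,
\]
so the instance is normalized. With probability at least $7/8$, Algorithm~\ref{alg:main} returns an $(\epsilon/r^4)$-solution. Put $\pi=\norm{\cA(X)-b}_1$ and $\nu=\max\{0,-\lambda_{\min}(S(y))\}$. Multiplying the last inequality of \eqref{eq:normalized} by $r^3$ gives
\begin{equation}
\label{eq:gap}
\langle C,X\rangle+b^Ty+r(\pi+\nu)\le\epsilon/r .
\end{equation}
Let $v^*=\langle C,X^*\rangle=-b^Ty^*$. From $\langle S(y^*),X\rangle\ge0$ and $\langle S(y),X^*\rangle\ge-\nu\tr X^*$ we obtain
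\[
\langle C,X\rangle\ge v^*-(r-1)\pi,\qquad b^Ty\ge-v^*-(r-1)\nu .
\]
Together with \eqref{eq:gap}, these give $\pi+\nu\le\epsilon/r$, and then $-\epsilon\le\langle C,X\rangle+b^Ty\le\epsilon$. So the test succeeds.

Whether or not $r\ge R$, a round uses $O(c(r))$ products, where
\[
c(r)=(n+m)\log r\cdot\log\big((n+m)\log r\big),
\]
because $\epsilon/r^4\ge r^{-5}$ and runs are abandoned at their limits. We have $2c(r)\le c(r^2)\le4c(r)$. The first value $r_0\ge R$ in the sequence satisfies $\log r_0\le2\Gamma$. The rounds up to $r_0$ cost $O(c(r_0))$ in total. The $i$th later round is reached with probability at most $8^{-i}$ and costs $O(4^ic(r_0))$. The expected total is therefore $O(c(r_0))$.

For the other work we need the failure probability to fall faster than this. It does, because the constants in Algorithm~\ref{alg:main} leave room. A round has $p=1/(24T)$ with $T\ge\log r$. Its centerpoints can be computed with failure probability $p^{c}$, for any fixed $c$, still in polynomial time. Likewise, multiplying $k$ by $c$ replaces $p$ by $p^{c}$ in Theorem~\ref{thm:probe}. We use this implementation, which changes the number of products by a constant factor. A round with $r\ge R$ then fails with probability at most $3Tp^c$, which for $c=2$ is at most $1/(8\log r)$. The $i$th round after $r_0$ is thus reached with probability $2^{-\Omega(i^2)}$, while its work is $2^{O(i)}$ times a polynomial in $n$, $m$ and $\Gamma$. The expected work is polynomial.
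\end{proof}

The bound on the other work in Theorem~\ref{thm:free} thus refers to the implementation with $p^2$ in place of $p$ in Algorithm~\ref{alg:main}. Correctness and the bound on products hold for either choice.

\subsection{Proof of Theorem~\ref{thm:lower}}
\ThLower*
\begin{proof}
Suppose that $q+1\le d/10$, so that $d\ge10$. Let $\cW_h$ be the law of $Z=GG^T$, where $G$ is a $d\times h$ standard Gaussian matrix. We use three facts.
\begin{enumerate}
\item[(a)] Under $\cW_{d-1}$ and $\cW_{d+1}$, $\tr Z\le40d^2$ with probability at least $0.95$, by Markov's inequality.
\item[(b)] Under $\cW_{d+1}$, with probability at least $0.95$ all entries of $Z^{-1}$ have modulus at most $10d$, and then $\lambda_{\min}(Z)\ge1/(10d^2)$. Indeed, $1/(Z^{-1})_{ii}$ is the squared distance from row $i$ of $G$ to the span of the other rows. It has law $\chi^2_2$, and $\Pr(\chi^2_2<1/(10d))\le1/(20d)$.
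\item[(c)] Under $\cW_{d-1}$, with probability at least $0.99$ we have $\norm{Zx-e_1}>1/(100\sqrt d)$ for all $x$. Indeed, the kernel of $Z$ is spanned by a uniformly random unit vector $v$. We have $\norm{Zx-e_1}\ge|v_1|$ and $\Pr(|v_1|\le\eta)\le\eta\sqrt d$.
\end{enumerate}
We build a test that multiplies at most $q+1$ vectors by $Z$ and contradicts Lemma~\ref{lem:wishart}. The test rejects if the algorithm exceeds $q$ products or gives no output of the required form.

\emph{Case $d=n$.} Take $C=Z/(40d^2)$. For the normalized problem take $\cA=0$. For \eqref{eq:sdp} take $A_1=I$, $b_1=1$ and all other $A_i,b_i$ zero. Each product needs one multiplication by $Z$. Under $\cW_{d-1}$ and event (a), the instance is admissible and $\lambda_{\min}(C)=0$. In both settings a correct output then has $\langle C,X/\tr X\rangle\le4\epsilon$.

Draw a unit eigenvector $x$ of $X/\tr X$, with probability equal to its eigenvalue, and accept if $x^TZx<1/(10d^2)$. For a correct output, Markov's inequality gives $x^TZx\le1600d^2\epsilon<1/(10d^2)$ with probability at least $0.9$. So the test accepts with probability at least $0.95\cdot\frac23\cdot0.9=0.57$ under $\cW_{d-1}$. By (b), it accepts with probability at most $0.05$ under $\cW_{d+1}$.

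\emph{Case $d=m$.} Arrange the $d$ entries of $10d\,Zy-e_1$ in a matrix $Y(y)$ of size $\lfloor n/2\rfloor\times\lceil n/2\rceil$, padded with zeros. This is possible because $m\le n^2/4$. Take
\[
S(y)=\frac1{401d^{7/2}}\begin{pmatrix}0&Y(y)\\Y(y)^T&0\end{pmatrix},
\]
and $b=0$ for \eqref{eq:sdp}. Since $Z$ is symmetric, each product in \eqref{eq:products} needs one multiplication by $Z$. Under (a), we have $\sum_i\norm{Ze_i}\le\sqrt d\,\tr Z\le40d^{5/2}$, so $\norm C+\sum_i\norm{A_i}\le1$. Under (b), the point $y^*=Z^{-1}e_1/(10d)$ lies in $Q$ and $S(y^*)=0$. When both events hold, the instance is normalized and $(0,y^*)$ is a KKT point with $R\le3$.

In both settings a correct output then has $S(y)\succeq-\epsilon I$, that is, $\norm{Y(y)}\le401d^{7/2}\epsilon$. Hence
\[
\norm{10d\,Zy-e_1}\le401d^4\epsilon\le1/(100\sqrt d).
\]
Accept if this residual is at most $1/(100\sqrt d)$. The test accepts with probability at least $0.9\cdot\frac23=0.6$ under $\cW_{d+1}$. By (c), it accepts with probability at most $0.01$ under $\cW_{d-1}$.

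In each case the two acceptance probabilities differ by more than $1/4$, which is the required contradiction.
\end{proof}

\begin{lemma}
\label{lem:wishart}
If a randomized test adaptively multiplies at most $d/10$ vectors by $Z$, its acceptance probabilities under $\cW_{d-1}$ and $\cW_{d+1}$ differ by at most $1/4$.
\end{lemma}
\begin{proof}
The decomposition below is the one used in \cite{bhsw}. Fix the internal randomness of the test. We may assume that it makes exactly $l\le d/10$ orthonormal queries and, by rotation invariance, that the first is $e_1$. Let $Z\sim\cW_h$. Splitting the other rows of $G$ into components parallel and orthogonal to the first row gives
\[
Z=\begin{pmatrix}\sqrt\alpha\\ \gamma\end{pmatrix}\begin{pmatrix}\sqrt\alpha\\ \gamma\end{pmatrix}^T+\begin{pmatrix}0&0\\0&G'G'^T\end{pmatrix}.
\]
Here $\alpha\sim\chi^2_h$, the vector $\gamma$ and the $(d-1)\times(h-1)$ matrix $G'$ are standard Gaussian, and the three are independent. The first answer is equivalent to $(\alpha,\gamma)$, and later queries amount to queries to $G'G'^T$. By induction, the transcript is a fixed function of independent variables $\alpha_i\sim\chi^2_{h-i+1}$, $i\le l$, and of Gaussian vectors whose laws do not depend on $h$.

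The density of $\chi^2_{c+2}$ with respect to $\chi^2_c$ is $\alpha/c$, which has second moment $(c+2)/c$. So the likelihood ratio of $h=d+1$ to $h=d-1$ for these variables has second moment
\[
\prod_{i=1}^l\frac{d-i+2}{d-i}=\frac{(d+1)d}{(d-l+1)(d-l)}\le\Big(\frac{10}9\Big)^2 .
\]
The total variation distance is therefore at most $\frac12\sqrt{(10/9)^2-1}<\frac14$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{inout} W.~Ben-Ameur and J.~Neto. Acceleration of cutting-plane and column generation algorithms: Applications to network design. \emph{Networks}, 49, 2007.
\bibitem{bv} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{J. ACM}, 51, 2004.
\bibitem{bhsw} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{carmon} Y.~Carmon, J.~Duchi, A.~Sidford and K.~Tian. A rank-1 sketch for matrix multiplicative weights. \emph{COLT}, 2019.
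\bibitem{dem} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{dunagan} J.~Dunagan and N.~Harvey. Iteratively constructing preconditioners via the conjugate gradient method. \emph{STOC}, 2007.
\bibitem{dfk} M.~Dyer, A.~Frieze and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM}, 38, 1991.
\bibitem{fletcher} R.~Fletcher. A new approach to variable metric algorithms. \emph{Computer Journal}, 13, 1970.
\bibitem{grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10, 1960.
\bibitem{jklps} H.~Jiang, T.~Kathuria, Y.~T.~Lee, S.~Padmanabhan and Z.~Song. A faster interior point method for semidefinite programming. \emph{FOCS}, 2020.
\bibitem{jlsw} H.~Jiang, Y.~T.~Lee, Z.~Song and S.~C.-W.~Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. \emph{STOC}, 2020.
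\bibitem{jiang} X.~Jiang. Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035, 2026.
\bibitem{karmarkar} N.~Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4, 1984.
\bibitem{lsw} Y.~T.~Lee, A.~Sidford and S.~C.-W.~Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. \emph{FOCS}, 2015.
\bibitem{lnn} C.~Lemar\'echal, A.~Nemirovskii and Y.~Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69, 1995.
\bibitem{prakhya} K.~Prakhya and Z.~Wang. Inexact PDHG for large-scale semidefinite programming. arXiv:2610.37998, 2026.
\bibitem{rontsis} N.~Rontsis, P.~J.~Goulart and Y.~Nakatsukasa. Efficient semidefinite programming with approximate ADMM. arXiv:1912.02767, 2019.
\bibitem{n35} Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657, 2026.
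\bibitem{songzhang} Z.~Song and R.~Zhang. A matrix Lee-Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.
\bibitem{souto} M.~Souto, J.~D.~Garcia and A.~Veiga. Exploiting low-rank structure in semidefinite programming by approximate operator splitting. arXiv:1810.05231, 2018.
\bibitem{swyz} X.~Sun, D.~P.~Woodruff, G.~Yang and J.~Zhang. Querying a matrix through matrix-vector products. \emph{ICALP}, 2019.
\bibitem{vladu} A.~Vladu. Interior point methods with a gradient oracle. arXiv:2304.04550, 2023.
\bibitem{wly} Y.~Wang, H.~Lan and Y.~Ye. A tuning-free primal-dual splitting algorithm for large-scale semidefinite programming. arXiv:2402.00311, 2024.
\bibitem{yurtsever} A.~Yurtsever, J.~A.~Tropp, O.~Fercoq, M.~Udell and V.~Cevher. Scalable semidefinite programming. \emph{SIAM J. Math. Data Sci.}, 3, 2021.
\end{thebibliography}
\end{document}
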